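# The Exact Price of Tractability for Risk-Averse Quantal-Response Equilibria in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse quantal-response equilibrium (RQE) is tractable in every normal form game once the players' risk penalties and regularizers make an auxiliary game monotone. We ask how close to a Nash equilibrium such an RQE can be guaranteed to be when these functions are chosen as well as possible, and we answer exactly in the limit of many actions. For two players with rewards in $[0,1]$, the smallest worst-case Nash gap is $3/4$ in normal form games and $3/(4-\gamma)$ in Markov games with discount factor $\gamma$. For $N$ players it is $(1-x_N)/(1-\gamma x_N)$, where $x_N=(N-1)^{N-1}/N^N$. The lower bound requires no smoothness, symmetry or separability. It is matched by a strongly monotone model for which $Q$-learning converges at any prescribed discount factor, whereas the two standard regularizer pairs have worst-case gap tending to $1$. Finally, when monotonicity is weighted, the two-player normal form constant drops from $3/4$ to $1/2$ as the ratio of the weights passes the logarithm of the number of actions.

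## I. INTRODUCTION

Agents that learn in a shared environment need a solution concept that they can compute. Nash equilibrium is PPAD-hard already for two players [1], which has led to interest in concepts based on behavioral models such as quantal response [2]. Mazumdar, Panaganti and Shi [3] combined quantal response with risk aversion toward the opponents. They showed that the resulting RQE is tractable under conditions that involve the agents but not the payoffs.

Zhang and Mazumdar [4] explained this through monotonicity. Each player is paired with an imagined adversary, and the payoffs cancel from the monotonicity condition of the enlarged game. They derived uniqueness and Lipschitz continuity of RQE, and introduced a Bellman operator and a $Q$-learning rule for discounted Markov games. Their later work [5] allows unequal weights on the players and treats the penalties and regularizers as design choices. Gonzales et al. [6] study how these choices affect learning, with exploitability measured in the risk-adjusted objective.

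These works leave open what tractability costs in the game that is actually played. An RQE approaches Nash behavior as risk aversion and noise vanish, but monotonicity is lost on the way. In this paper we determine the smallest worst-case Nash gap over *all* monotone choices of penalties and regularizers. As the number $n$ of actions grows, it converges to

$$\frac{1-x_N}{1-\gamma x_N},\qquad x_N=\frac{(N-1)^{N-1}}{N^N},$$

which is $3/(4-\gamma)$ for two players. For normal form games we also find the exact trade-off among the players' gaps, and show that weights help two players only when their ratio is at least of order $\log n$. For comparison, unrestricted polynomial-time algorithms can guarantee any gap above $1/3$ in bimatrix games [7].

The closest earlier results concern communication. Goldberg and Pastink [8] achieve gap $3/4$ without communication, and prove lower bounds of $0.501$ without communication and $1/2$ with one-way communication. Our optimal model is an RQE version of their protocol, and our weighted model similarly adapts the $1/2$-approximation of [9]. Our hard payoff matrices resemble theirs, and our flexibility parameter plays a role like their commitment measure. Their lower bounds do not apply to RQE, however, because RQE agents respond to each other's entire mixed strategies. Our main step is to show that monotonicity makes this information useless in the worst case.

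## II. PRELIMINARIES

We consider $N\ge2$ players, each with action set $\mathcal A=\{1,\dots,n\}$. The payoff matrix $R_i$ of player $i$ has rows indexed by $\mathcal A$ and columns indexed by the opponents' joint actions $\mathcal A_{-i}$. We identify $\pi_{-i}$ with the product distribution on $\mathcal A_{-i}$, so the expected payoff is $\pi_i^TR_i\pi_{-i}$. We write $\mathbf 1_B$ for the indicator vector of a set $B$, and $\|\cdot\|$ for the Euclidean norm.

### A. Behavioral Models and Monotonicity

**Definition II.1.** A *model* $\mathcal M$ gives each player $i$ a regularizer $\nu_i$ and a penalty $D_i$. The regularizer $\nu_i:\Delta_{\mathcal A}\to\mathbb R\cup\{\infty\}$ is proper, closed and convex. Whenever $\pi_j\in\operatorname{dom}\nu_j$ for all $j\ne i$, the penalty $D_i(\cdot,\pi_{-i}):\Delta_{\mathcal A_{-i}}\to[0,\infty]$ is closed, convex and vanishes at $\pi_{-i}$.

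Temperatures and risk parameters are absorbed into these functions, which we extend by $\infty$ outside the simplices. As in [4], and in [6] for $N$ players, an *RQE* is a profile $\pi\in\prod_i\operatorname{dom}\nu_i$ in which each $\pi_i$ minimizes

$$f_i(\pi_i,\pi_{-i};R_i)=\max_{p}\big\{-\pi_i^TR_ip-D_i(p,\pi_{-i})\big\}+\nu_i(\pi_i).\tag{1}$$

The maximum is a finite convex function of $\pi_i$. By the subdifferential sum and chain rules [10, §23], at an RQE there are maximizers $p_i$ in (1), called the adversaries, with

$$R_ip_i\in\partial\nu_i(\pi_i),\qquad -R_i^T\pi_i\in\partial_pD_i(p_i,\pi_{-i}).\tag{2}$$

Comparing $p_i$ with $\pi_{-i}$ in (1) gives

$$\pi_i^TR_ip_i\ \le\ -f_i(\pi;R_i)+\nu_i(\pi_i)\ \le\ \pi_i^TR_i\pi_{-i}.\tag{3}$$

**Definition II.2.** For $\lambda\in(0,\infty)^N$, a model is *$\lambda$-monotone* if

$$\sum_i\lambda_i\Big[(\varphi_i-\varphi_i')^T(\pi_i-\pi_i')+(\psi_i-\psi_i')^T(p_i-p_i')\Big]\ge0\tag{4}$$

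whenever $\varphi_i\in\partial\nu_i(\pi_i)$ and $\psi_i\in\partial_pD_i(p_i,\pi_{-i})$ for all $i$, and likewise for the primed variables. It is *monotone* if this holds with $\lambda=(1,\dots,1)$.

For two players and differentiable functions, this is monotonicity of the 4-player game in [4], and its weighted form in [5]. Strict and strong monotonicity are defined in the usual way.

### B. Discounted Markov Games and the Nash Gap

A Markov game has a finite state space, rewards $r_i(s,\mathbf a)\in[0,1]$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. A *stationary RQE* is a Markov policy profile $\pi$, together with perceived values $W_i$, such that at every state $\pi(s)$ is an RQE of the stage game $\mathbf Q(s,\cdot)$, where

$$Q_i(s,\mathbf a)=r_i(s,\mathbf a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,\mathbf a)}W_i(s'),\qquad W_i(s)=-f_i\big(\pi(s);Q_i(s,\cdot)\big).$$

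When stage RQEs are unique, these equations read $\mathbf Q=\mathcal T\mathbf Q$ for the Bellman operator $\mathcal T$ of [4]. As in [5], we take the players to be risk-neutral toward the transitions.

Let $V_i^\pi$ be the ordinary expected discounted reward of player $i$, and $V_i^*$ its best-response value against $\pi_{-i}$.

**Definition II.3.** The *Nash gap* of player $i$ is $(1-\gamma)\max_s\big(V_i^*(s)-V_i^\pi(s)\big)\in[0,1]$. We write $G_i(\mathcal M,\gamma)$ for its supremum over all Markov games with discount factor $\gamma$ and all their stationary RQEs, and set $G=\max_iG_i$.

The case $\gamma=0$ is that of normal form games with payoffs in $[0,1]$. One-state games show that $G_i(\mathcal M,\gamma)\ge G_i(\mathcal M,0)$.

## III. NASH GAP OF RQE IN NORMAL FORM GAMES

In this section we first prove a lower bound for all monotone models and then construct a model that matches it. We then treat unequal weights and the standard regularizers.

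### A. A Lower Bound for All Monotone Models

The lower bound uses monotonicity only through the following law of demand for equilibria.

**Lemma III.1.** *Let $\mathcal M$ be $\lambda$-monotone, and let $\pi,\pi'$ be RQEs of games with $R_i-R_i'=v_i\mathbf 1^T$ for all $i$. Then $\sum_i\lambda_iv_i^T(\pi_i-\pi_i')\ge0$.*

*Proof.* Insert the subgradients (2) into (4). For any two games, the $i$-th bracket becomes

$$(\pi_i-\pi_i')^T(R_i-R_i')p_i'-\pi_i'^T(R_i-R_i')(p_i-p_i').\tag{5}$$

When $R_i-R_i'=v_i\mathbf 1^T$, this equals $v_i^T(\pi_i-\pi_i')$. ∎

Thus a player who is charged for some actions cannot shift much probability onto them when the opponents' *payoffs* barely change. We next show that the opponents' *strategies* may nevertheless change a great deal.

Define $g_j(w)=\max_{\pi_j}\{w^T\pi_j-\nu_j(\pi_j)\}$. This function is convex and nondecreasing, and $g_j(w+c\mathbf 1)=g_j(w)+c$. If $w\in\partial\nu_j(\pi_j)$, then

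$$\pi_j^T(w'-w)\le g_j(w')-g_j(w)\quad\text{for all }w'.\tag{6}$$

We call disjoint nonempty sets $B_1,\dots,B_k\subseteq\mathcal A$, with union $B$, *$(C,\zeta)$-flat* for player $j$ if

$$g_j(c\mathbf 1_B)-g_j(c\mathbf 1_{B_l})\le\zeta\quad\text{for all }c\in C\text{ and all }l.$$

**Lemma III.2.** *Let $C\subset(0,\infty)$ be finite and nonempty, and let $L\ge\zeta^{-1}\sum_{c\in C}c$ be an integer. If $n\ge k^L$, every player has a $(C,\zeta)$-flat family of $k$ sets.*

*Proof.* Let $\Psi(B)=\sum_{c\in C}[g_j(c\mathbf 1_B)-g_j(0)]\in[0,L\zeta]$. Each summand is nondecreasing in $B$. Start with a set of $k^L$ actions and split it into $k$ equal parts. If the parts are not flat, one of them lowers $\Psi$ by more than $\zeta$, and we repeat the procedure on that part. This cannot happen $L$ times, so one of the first $L$ splits is flat. ∎

We now build the hard games. Fix a $\lambda$-monotone model, an integer $k\ge2$ and a number $\Lambda\ge1$, and put

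$$\beta=1/k,\qquad\delta=\beta^2/\Lambda,\qquad\zeta=\beta\delta.$$

For each player $j$, fix a $(\{1-\delta,1\},\zeta)$-flat family of blocks $B^j_1,\dots,B^j_k$ with union $B^j$, and set $B_0^j=\emptyset$. Define the *flexibility* of player $j$ as

$$\eta_j=\frac{g_j(\mathbf 1_{B^j})-g_j\big((1-\delta)\mathbf 1_{B^j}\big)}{\delta}\in[0,1].$$

Fix a player $i$. Let $J_i=\{j\ne i:\lambda_j\le\Lambda\lambda_i\}$ and $\Theta=\prod_{j\in J_i}(1-\eta_j)$. For $m=1,\dots,k$ let

$$E_m=\{b\in\mathcal A_{-i}: b_j\notin B^j\setminus B^j_m\text{ for all }j\in J_i\}.$$

Let $Z$ be the matrix whose rows in $B^i_m$ equal $\mathbf 1_{E_m}^T$ and whose rows outside $B^i$ are zero. For a stake $t\ge0$ and $l\in\{0,\dots,k\}$, the game $\mathbf R^l(t)$ has payoffs

$$R_i^l=tZ+\beta\big(\mathbf 1_{B^i}-\mathbf 1_{B^i_l}\big)\mathbf 1^T,\qquad R_j^l=u_j^l\mathbf 1^T\quad(j\ne i).$$

Here $u_j^l=(1-\delta)\mathbf 1_{B^j}+\delta\mathbf 1_{B^j_l}$ for $j\in J_i$, and $u_j^l=0$ otherwise. The opponents are steered to block $l$ by a bonus $\delta$, while player $i$ pays a fee $\beta$ for following them.

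**Lemma III.3.** *Each game $\mathbf R^l(t)$ has an RQE. For every $t\ge0$ there is $l\ge1$ such that every RQE $\pi$ of $\mathbf R^l(t)$, with adversary $p_i$, satisfies:*

*(a) $\pi_{-i}(E_l)\ge1-N\beta$;*

*(b) $\pi_i^TZ\pi_{-i}\le\Theta\,\pi_i(B^i)+2N\beta$;*

*(c) if all entries of $w=R_i^lp_i$ are at most $1-\delta$, then $\pi_i(B^i)\le\eta_i+\beta$.*

*Proof.* The objective of an opponent $j$ is $\nu_j(\pi_j)-\pi_j^Tu_j^l$, regardless of the other players. Minimizing these objectives and then $f_i$ gives an RQE.

Let $\pi^0$ be an RQE of $\mathbf R^0(t)$, and choose $l\ge1$ with $\pi^0_i(B^i_l)\le\beta$. Let $\pi$ be any RQE of $\mathbf R^l(t)$. Lemma III.1 gives

$$\lambda_i\beta\big(\pi_i(B^i_l)-\pi_i^0(B^i_l)\big)\le\sum_{j\in J_i}\lambda_j\delta\le(N-1)\lambda_i\beta^2.$$

Hence $\pi_i(B_l^i)\le N\beta$.

For $j\in J_i$, flatness gives $g_j(u_j^l)\ge g_j(\mathbf 1_{B^j_l})\ge g_j(\mathbf 1_{B^j})-\zeta$. We apply (6) at $u_j^l$, first with $w'=(1-\delta)\mathbf 1_{B^j}$ and then with $w'=\mathbf 1_{B^j}$, and obtain

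$$\pi_j(B^j_l)\ge\eta_j-\beta,\qquad\pi_j(B^j\setminus B^j_l)\le\beta.$$

The second inequality and a union bound prove (a). The first shows that for $m\ne l$,

$$\pi_{-i}(E_m)\le\prod_{j\in J_i}\big(1-\pi_j(B^j_l)\big)\le\Theta+N\beta.$$

Since $\pi_i^TZ\pi_{-i}=\sum_m\pi_i(B^i_m)\pi_{-i}(E_m)$ and $\pi_i(B^i_l)\le N\beta$, this proves (b).

For (c), notice that $w$ is nonnegative, constant on each block and zero outside $B^i$. Its largest entry $c$ is therefore attained on a whole block $B^i_m$. By (6), $\pi_i(B^i)$ is a subgradient at $0$ of the convex function $F(s)=g_i(w+s\mathbf 1_{B^i})$. Since $1-\delta-c\ge0$,

$$\pi_i(B^i)\le\frac{F(1-c)-F(1-\delta-c)}{\delta}\le\frac{g_i(\mathbf 1_{B^i})-g_i\big((1-\delta)\mathbf 1_{B^i_m}\big)}{\delta}\le\eta_i+\beta.$$

The last two steps use that $g_i$ is nondecreasing and that the family is flat. ∎

**Theorem III.4.** *Let $\mathcal M$ be $\lambda$-monotone, $k\ge2$, $\Lambda\ge1$ and $n\ge k^{\lceil2\Lambda k^3\rceil}$. There is $\eta\in[0,1]^N$ such that for every player $i$,*

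$$G_i(\mathcal M,0)\ \ge\ 1-\eta_i\prod_{j\in J_i}(1-\eta_j)-\frac{5N}{k}.$$

*Proof.* Lemma III.2 provides the flat families, which do not depend on $i$. Take $t=1-2\beta$ and choose $l$ by Lemma III.3. The entries of $R_i^l$ lie in $[0,1-\beta]$, so (c) applies. By (b) and (c), player $i$ earns at most $\eta_i\Theta+(2N+2)\beta$. By (a), an action in $B^i_l$ earns at least $(1-2\beta)(1-N\beta)\ge1-(N+2)\beta$. The result follows since $3N+4\le5N$. ∎

Notice that flexibility helps its owner and hurts the other players. An inflexible player cannot reach its good actions, while a flexible one makes moves that the others cannot follow. The hard games pose no difficulty for Nash equilibrium, which is found by two rounds of best responses.

### B. A Matching Model

Given $\eta\in[0,1]^N$, let $\Theta_i=\prod_{j\ne i}(1-\eta_j)$ and $x_i=\eta_i\Theta_i$. Consider the truncated simplices

$$X_i=\{\pi_i\in\Delta_{\mathcal A}:\pi_i\ge(1-\eta_i)/n\},\qquad Y_i=\{p\in\Delta_{\mathcal A_{-i}}:p\ge\Theta_i/n^{N-1}\}.$$

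For $0<\kappa\le\alpha/N^2$, the *floor model* is

$$\nu_i(\pi_i)=\tfrac\alpha2\|\pi_i\|^2\ \text{ on }X_i,\qquad D_i(p,\pi_{-i})=\tfrac\kappa2\|p-\pi_{-i}\|^2\ \text{ on }Y_i,$$

with value $\infty$ elsewhere. This is a model because $\pi_j\in X_j$ for all $j\neq i$ implies $\pi_{-i}\in Y_i$. Player $i$ explores uniformly with probability $1-\eta_i$. It trusts the event that all opponents explore, and treats the rest of their play as nearly adversarial.

**Proposition III.5.** *The floor model is strongly monotone, has a unique RQE in every normal form game, and satisfies $G_i(\mathcal M,0)\le1-x_i+\alpha/2$.*

*Proof.* Probability vectors have norm at most one, so changing one factor at a time gives

$$\|\pi_{-i}-\pi'_{-i}\|\le\sum_{j\ne i}\|\pi_j-\pi_j'\|\le\sqrt N\,\|\pi-\pi'\|.\tag{7}$$

The normal cones of $X_i$ and $Y_i$ contribute nonnegative terms to (4). Its $i$-th bracket is therefore at least

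$$\alpha\|\pi_i-\pi_i'\|^2+\tfrac\kappa2\|p_i-p_i'\|^2-\tfrac\kappa2\|\pi_{-i}-\pi_{-i}'\|^2.$$

By (7) and $\kappa N^2\le\alpha$, the sum of the brackets is at least

$$\tfrac\alpha2\|\pi-\pi'\|^2+\tfrac\kappa2\|p-p'\|^2.\tag{8}$$

This is strong monotonicity, and with (5) it gives uniqueness. Best responses are single-valued and continuous, so existence follows from Brouwer's theorem.

Write $\bar y$ for the average entry of a vector $y$, and $\bar R_i(a)$ for the average of row $a$. Suppose $R_i\ge0$. The strategy that puts all its free mass $\eta_i$ on $a$ earns at least $x_i\bar R_i(a)$ against every $p\in Y_i$. Since $0\le\nu_i\le\alpha/2$ on $X_i$, optimality and (3) show that at the RQE

$$x_i\max_a\bar R_i(a)-\alpha/2\ \le\ -f_i(\pi;R_i)\ \le\ \pi_i^TR_i\pi_{-i}.\tag{9}$$

Moreover $\pi_{-i}\ge x_i/n^{N-1}$ entrywise, so every vector $y$ with entries in $[0,K]$ satisfies

$$y^T\pi_{-i}\le x_i\bar y+(1-x_i)K.\tag{10}$$

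Applying (10) to the rows of $R_i$ with $K=1$ and comparing with (9) bounds the gap. ∎

**Corollary III.6.** *Let $\ell\in[0,1]^N$. There are monotone models $\mathcal M_n$ on $n$ actions with $\limsup_nG_i(\mathcal M_n,0)\le\ell_i$ for all $i$ if and only if some $\eta\in[0,1]^N$ satisfies*

$$1-\ell_i\le\eta_i\prod_{j\ne i}(1-\eta_j)\quad\text{for all }i.$$

*For $N=2$ the condition is $\sqrt{1-\ell_1}+\sqrt{1-\ell_2}\le1$.*

*Proof.* Sufficiency is Proposition III.5 with $\alpha\to0$. For necessity, apply Theorem III.4 with $\Lambda=1$ and $k\to\infty$, and pass to a convergent subsequence of the vectors $\eta$. For $N=2$, one direction is the Cauchy–Schwarz inequality, and the other follows by taking $\eta_1=1-\eta_2=\sqrt{1-\ell_1}$. ∎

The achievable vectors $\mathbf 1-\ell$ form the throughput region of slotted ALOHA, which is the capacity region of the collision channel of Massey and Mathys [11]. Flexibility takes the place of the transmission probability.

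### C. Unequal Weights and Standard Regularizers

For two players and $\omega\ge1$, let $G^*(n,\omega)$ be the infimum of $G(\mathcal M,0)$ over $(1,\omega)$-monotone models on $n$ actions.

**Theorem III.7.** *As $n\to\infty$, we have $G^*(n,\omega_n)\to3/4$ if $\omega_n/\log n\to0$, and $G^*(n,\omega_n)\to1/2$ if $\omega_n/\log n\to\infty$. For any weights, $\liminf_nG^*(n,\omega_n)\ge1/2$.*

*Proof.* If $\omega=o(\log n)$, Theorem III.4 applies with $\Lambda=\omega$ and any fixed $k$. One of $\eta_1(1-\eta_2)$ and $\eta_2(1-\eta_1)$ is at most $1/4$, which gives the lower bound $3/4$. For the upper bound, take the floor model with $\eta=(\frac12,\frac12)$ and $\kappa=\alpha/(4\omega)$. Each penalty term in (4) is at least $-\frac\kappa4\|\pi_{-i}-\pi_{-i}'\|^2$ before weighting, so this model is $(1,\omega)$-monotone.

For arbitrary $\omega$, apply Theorem III.4 with $\Lambda=1$. Since $J_2=\{1\}$, we get $G_1\ge1-\eta_1-o(1)$ and $G_2\ge\eta_1-o(1)$. This proves the lower bound $1/2$.

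It remains to attain $1/2$. Keep $\nu_1$ and $D_2$ from the floor model above. With $\tau=\sqrt{(\log n)/\omega}$ and $\epsilon=1/(\omega\tau)$, let

$$\nu_2(q)=\epsilon\sum_bq_b\log q_b,\qquad D_1(p,q)=\mathrm{KL}(q\|p)/\tau.$$

The weighted terms of $\nu_1$ and $D_2$ in (4) still have a nonnegative sum. The other two terms only involve distributions of full support. For positive scalars,

$$(q-q')\log\frac q{q'}\ge4\big(\sqrt q-\sqrt{q'}\big)^2,\qquad\Big(\frac{q'}{p'}-\frac qp\Big)(p-p')\ge-\big(\sqrt q-\sqrt{q'}\big)^2.$$

The first is Cauchy–Schwarz for $\int_{q'}^qs^{-1/2}ds$, and the second is the AM–GM inequality. Since $4\omega\epsilon\ge1/\tau$, the model is $(1,\omega)$-monotone. RQEs exist by Brouwer's theorem, as the responses of player 2 stay in a compact set of fully supported strategies.

By Pinsker's inequality, $\pi_1^TR_1p+D_1(p,\pi_2)\ge\pi_1^TR_1\pi_2-\tau/8$ for all $\pi_1$ and $p$. Optimality and (3) then show that player 1 earns at least $\frac12\max_a(R_1\pi_2)_a-\tau/8-\alpha/2$.

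The range of $\nu_2$ is $\epsilon\log n=\tau$. As in (9), player 2 therefore earns at least $\frac12\max_a\bar R_2(a)-\tau$. As in (10), its best response earns at most $\frac12\max_a\bar R_2(a)+\frac12$. Both gaps are at most $\frac12+\tau+\alpha/2$, which completes the proof. ∎

The two pairs shown to be $\lambda$-monotone in [5, Theorem 3.2] are reverse KL with negative entropy and KL with the log-barrier, under the condition $16\epsilon_1\epsilon_2\tau_1\tau_2>1$. Neither has a nontrivial guarantee in the limit.

**Proposition III.8.** *We have $G(\mathcal M_n,0)\to1$ in each of the following cases, where all parameters may depend on $n$:*

*(i) $\mathcal M_n$ is $\lambda$-monotone for some $\lambda$, and $\nu_j=\epsilon_j\sum_a\pi_j(a)\log\pi_j(a)$ for all $j$;*

*(ii) $N=2$, $\nu_j=-\epsilon_j\sum_a\log\pi_j(a)$, $D_j=\mathrm{KL}(p\|\pi_{-j})/\tau_j$ and $16\epsilon_1\epsilon_2\tau_1\tau_2>1$.*

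*Proof.* In the *test game* for player $j$, action 1 pays that player $1$ and all other payoffs are zero. Its gap there is $1-\pi_j(1)$.

(i) If some $\epsilon_j\ge2/\log n$, the test game has $\pi_j(1)\le e^{1/\epsilon_j}/n\le n^{-1/2}$. Otherwise fix $k$, take $\Lambda=1$, and split all of $\mathcal A$ into $k$ blocks of size at least $n/(2k)$. Then $g_j(c\mathbf 1)-g_j(c\mathbf 1_{B_l})\le\epsilon_j\log(2k)$. For large $n$ this family is flat for every player, with $\eta_j=1$. A player of largest weight has $\Theta=0$, so the proof of Theorem III.4 gives it a gap of at least $1-5N/k$.

(ii) Suppose some $\epsilon_j\ge n^{-1/2}$. In the test game, optimality gives $1+\epsilon_j/\pi_j(1)=\epsilon_j/\pi_j(a)\ge\epsilon_j(n-1)$ for $a\ne1$, so $\pi_j(1)=O(1/n)$.

Otherwise some $\tau_i\ge\sqrt n/4$. Give the opponent zero payoffs, so that it plays uniformly. Let row 1 of $R_i$ be $(0,1,\dots,1)$, and let all other entries equal $\sigma=n^{-1/4}$. The adversary can put all its mass on column 1 at cost $(\log n)/\tau_i$. Comparing $\pi_i$ with the uniform strategy, which minimizes $\nu_i$, gives

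$$\sigma\big(1-\pi_i(1)\big)+(\log n)/\tau_i\ge\sigma(1-1/n).$$

Hence $\pi_i(1)\to0$. Player $i$ earns $o(1)$, while row 1 earns $1-1/n$. ∎

## IV. NASH GAP OF RQE IN DISCOUNTED INFINITE-HORIZON MARKOV GAMES

We first show that the floor model supports convergent $Q$-learning at any given discount factor, and bound its gap. This needs a direct proof, because the contraction theorem of [4] assumes that each $D_i$ is a metric. That assumption is in fact incompatible with strong monotonicity: for the midpoint $m$ of $p\ne q$, strict convexity would give $D_i(m,p)+D_i(m,q)<D_i(p,q)$.

**Theorem IV.1.** *In the floor model, take $\kappa$ small enough that*

$$\gamma':=\gamma\Big(1+3N\sqrt{n^{N-1}\kappa/\alpha}\Big)<1.$$

*Then $\mathcal T$ is a $\gamma'$-contraction in the sup norm for every Markov game with discount factor $\gamma$. The iteration $\mathbf Q_{m+1}=(1-\mu_m)\mathbf Q_m+\mu_m\mathcal T\mathbf Q_m$, with $\mu_m\in[0,1]$ and $\sum_m\mu_m=\infty$, converges to the $Q$ functions of the unique stationary RQE. Moreover,*

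$$G_i(\mathcal M,\gamma)\le\frac{1-x_i}{1-\gamma x_i}+\frac\alpha2.$$

*Proof.* Consider two normal form games whose entries differ by at most $e$, and let $d=Nn^{N-1}$. By (5) and (8), their RQEs satisfy

$$\tfrac\alpha2\|\pi-\pi'\|^2+\tfrac\kappa2\|p-p'\|^2\le e\sqrt d\,\big(\|\pi-\pi'\|+\|p-p'\|\big).$$

Young's inequality gives $\frac\alpha4\|\pi-\pi'\|^2\le e^2d\big(\frac1\alpha+\frac1{2\kappa}\big)\le e^2d/\kappa$.

The perceived value of player $i$ is $\max_{\pi_i\in X_i}\min_{p\in Y_i}\{\pi_i^TR_ip+D_i(p,\pi_{-i})-\nu_i(\pi_i)\}$, and $D_i$ is $\sqrt2\kappa$-Lipschitz in $\pi_{-i}$. By (7), the perceived values of the two games differ by at most

$$e+\kappa\sqrt{2N}\,\|\pi-\pi'\|\le e\Big(1+3N\sqrt{n^{N-1}\kappa/\alpha}\Big).$$

This proves contraction. Each step of the iteration multiplies the error by at most $1-\mu_m(1-\gamma')$, which proves convergence.

For the gap, (3) and $\nu_i\ge0$ give $W_i(s)\le\pi_i(s)^TQ_i(s,\cdot)\pi_{-i}(s)$, and hence $W_i\le V_i^\pi$. Also $W_i(s)\ge\gamma\min_{s'}W_i(s')-\alpha/2$, so

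$$\widetilde W=W_i+\frac{\alpha}{2(1-\gamma)}\ge0.$$

The stage payoff $\widetilde Q=r_i+\gamma P\widetilde W$ is nonnegative and differs from $Q_i$ by a constant. Its perceived value is $\widetilde W-\alpha/2$. By (9), $\widetilde W(s)$ is at least $x_i$ times the average of any row of $\widetilde Q(s,\cdot)$.

Now apply (10), with $K=1/(1-\gamma)$, to the best-response row of $r_i+\gamma PV_i^*$ at $s$. Subtracting the bound for the same row of $\widetilde Q$, we obtain

$$V_i^*(s)-\widetilde W(s)\le\gamma x_i\max_{s'}\big(V_i^*(s')-\widetilde W(s')\big)+\frac{1-x_i}{1-\gamma}.$$

Maximizing over $s$ gives $(1-\gamma)(V_i^*-\widetilde W)\le(1-x_i)/(1-\gamma x_i)$. Since $W_i\le V_i^\pi$, the claim follows. ∎

For the lower bound we chain the games of Section III, so that a player who fails once earns nothing afterwards. The difficulty is that continuation values raise the stake above $1$, where the player may be more flexible than $\eta_i$. We show that the least flexible player is too risk-averse to act on such stakes. In what follows, $x_N$ denotes the constant $(N-1)^{N-1}/N^N$.

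**Theorem IV.2.** *For all $N\ge2$, $\gamma\in[0,1)$ and $\xi>0$ there is $n_0$ such that every monotone model with $n\ge n_0$ satisfies*

$$G(\mathcal M,\gamma)\ge\frac{1-x_N}{1-\gamma x_N}-\xi.$$

*Proof.* Fix $\sigma\in(0,\frac12)$ and let $\rho=1-\sigma$. Take $\Lambda=1$ and $k=\lceil100N/\sigma^2\rceil$, with $\beta,\delta,\zeta$ as in Section III-A.

Apply Lemma III.2 with tolerance $\zeta/2$ to the multiples of $\zeta/2$ in $(0,2]$. This determines $n_0$. The function $c\mapsto g_j(c\mathbf 1_B)$ is nondecreasing and 1-Lipschitz, so the resulting families are $([0,2],\zeta)$-flat.

Let $i$ be a player of least flexibility and put $x=\eta_i\Theta$. Then

$$x\le\eta_i(1-\eta_i)^{N-1}\le x_N\le\tfrac14.$$

Also $\Theta\le1-\eta_i$, so $\Theta(1+\gamma\eta_i)\le1$, that is, $\Theta\le1-\gamma x$. Define

$$\bar v=\frac{\rho x}{1-\gamma x}+\frac\sigma2,\qquad\bar t=\rho+\gamma\bar v=\frac{\rho}{1-\gamma x}+\frac{\gamma\sigma}2.$$

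These numbers satisfy

$$\bar t\le\tfrac43,\qquad\Theta\bar t\le1-\tfrac\sigma2,\qquad x\bar t\le\bar v-\tfrac\sigma4.\tag{11}$$

*Step 1: a single stage.* Let $t\in[0,\bar t\,]$, choose $l$ by Lemma III.3, and let $\pi$ be an RQE of $\mathbf R^l(t)$. We claim that the success probability $y=\pi_i^TZ\pi_{-i}$ satisfies

$$\bar ty+\beta\le\bar v.\tag{12}$$

Let $c\le t+\beta\le2$ be the largest entry of $w=R_i^lp_i$. If $c\le1-\delta$, then $\pi_i(B^i)\le\eta_i+\beta$ by Lemma III.3(c).

Suppose instead that $c>1-\delta$. We have $w\ge c\mathbf 1_{B^i_m}$ for some $m$, so (6) and flatness give

$$c\,\pi_i(B^i)-\pi_i^Tw\le g_i(c\mathbf 1_{B^i})-g_i(w)\le\zeta.$$

On the other hand, (3), Lemma III.3(b) and (11) give

$$\pi_i^Tw\le ty+\beta\le\big(1-\tfrac\sigma2\big)\pi_i(B^i)+\big(\tfrac{8N}3+1\big)\beta.$$

Together these yield $(\frac\sigma2-\delta)\pi_i(B^i)\le4N\beta$. Since $\delta\le\sigma/4$, we get $\pi_i(B^i)\le16N\beta/\sigma$.

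In both cases Lemma III.3(b) gives $y\le x+17N\beta/\sigma$. By (11) and the choice of $k$, we conclude that $\bar ty+\beta\le\bar v-\sigma/4+24N\beta/\sigma\le\bar v$. This proves (12).

*Step 2: the Markov game.* For $h=0,\dots,H-1$ there is a live state $s_h$ and a dead state $s_h'$. The final state $s_H=s_H'$ is absorbing and has zero rewards. The indices $l_h$ will be chosen below.

- At $s_h$ the rewards are $\mathbf R^{l_h}(\rho)$, which lie in $[0,1]$. The next state is $s_{h+1}$ if $Z(a_i,a_{-i})=1$, and $s'_{h+1}$ otherwise.
- At $s_h'$ the opponents have the same rewards as at $s_h$, and player $i$ has reward zero. The next state is $s'_{h+1}$.

Write $d_h=W_i(s_h)-W_i(s_h')$. We choose the indices and a stationary RQE by backward induction, maintaining

$$W_j(s_h)=W_j(s_h')\ \ (j\ne i),\qquad0\le d_h\le\bar v,\qquad V_i^\pi(s_h)\le\bar v.\tag{13}$$

At $h=H$ every player minimizes its regularizer, and (13) holds.

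Assume (13) at $h+1$. Up to one additive constant per player, the stage game at $s_h$ is $\mathbf R^{l_h}(t)$ with $t=\rho+\gamma d_{h+1}\in[0,\bar t\,]$. This stake does not depend on $l_h$, so we can choose $l_h$ and $\pi(s_h)$ as in Step 1. At $s_h'$, let the opponents play as at $s_h$ and let player $i$ minimize $\nu_i$. This is an RQE of the stage game there.

Each opponent has perceived value $g_j(u_j^{l_h})+\gamma W_j(s_{h+1})$ at both states. For player $i$,

$$d_h=-f_i\big(\pi(s_h);R_i^{l_h}(t)\big)+\min\nu_i.$$

This is nonnegative, because the payoffs and the penalty are nonnegative and the player could minimize $\nu_i$. It is at most $ty+\beta\le\bar v$ by (3) and (12). Finally, $V_i^\pi$ vanishes at dead states, so

$$V_i^\pi(s_h)\le\big(\rho+\gamma V_i^\pi(s_{h+1})\big)y+\beta\le\bar ty+\beta\le\bar v.$$

This establishes (13) at $h$.

*Step 3: the deviation.* Suppose player $i$ picks an action in $B^i_{l_h}$ at each $s_h$. By Lemma III.3(a), at each step it collects $\rho$ and stays live with probability at least $1-N\beta$. Letting $H\to\infty$, we obtain

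$$G_i(\mathcal M,\gamma)\ge(1-\gamma)\left[\frac{\rho(1-N\beta)}{1-\gamma(1-N\beta)}-\frac{x_N}{1-\gamma x_N}-\frac\sigma2\right].$$

The right-hand side does not depend on the model, and it tends to $(1-x_N)/(1-\gamma x_N)$ as $\sigma\to0$. ∎

Notice that for a strictly monotone model the backward induction leaves no choice of policy. The hard game then has exactly one stationary RQE, so equilibrium selection cannot help. Its transitions are also deterministic. The bound therefore persists under the environment penalties $D_i^{\rm env}$ of [4], provided they vanish at $P$ and are infinite off its support, as the KL divergence is.

Combining Theorem IV.2 with Theorem IV.1 for $\eta_i=1/N$ gives our main result.

**Corollary IV.3.** *For all $N\ge2$ and $\gamma\in[0,1)$,*

$$\lim_{n\to\infty}\ \inf_{\mathcal M\text{ monotone}}G(\mathcal M,\gamma)=\frac{1-x_N}{1-\gamma x_N},$$

*which equals $3/(4-\gamma)$ for two players. The limit is unchanged if the infimum is restricted to strongly monotone models whose Bellman operator is a contraction in every Markov game with discount factor $\gamma$.*

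## V. CONCLUSIONS

We determined how well a monotone RQE can approximate a Nash equilibrium in the worst case. The optimum is approached by agents who explore at a constant rate and distrust the rest of their opponents' play, and requiring $Q$-learning to converge costs nothing further.

The guarantees for the floor model hold for every $n$, but our lower bounds are asymptotic. For $\Lambda=1$ the error term in Theorem III.4 is $O\big(N(\log\log n/\log n)^{1/3}\big)$, so it says nothing about the small games used in laboratory experiments. The optimal gap for small $n$ and the true rate of convergence remain open, as does the constant when the ratio of the weights is of order exactly $\log n$.
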